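# Entropy Transport with Tree Metrics: The Limits of Closed Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-Wasserstein distance on a tree has a closed form. For measures of different masses, or for the cost $d^p$ with $p\neq1$, no such formula is known on general trees, and regularized surrogates are used instead. We prove that no formula exists. Here a closed form is a circuit of polynomial size and bounded depth, built from rational functions, sign tests and sorting, with arbitrary preprocessing of the tree. Among all entropy functions and all exponents $p>0$, only balanced transport with $p=1$ admits one. For entropy partial transport (EPT) on $n$ nodes we obtain matching bounds. The optimal depth of polynomial-size circuits with quadratic gates is $\Theta(\log n)$. As a function of the transported mass, the cost has $n^{(1/2+o(1))\log_2 n}$ affine pieces in the worst case, and we determine this number up to a polynomial factor. For $p\neq1$, every minimum cost flow problem reduces in linear time to $p$-Wasserstein transport on a tree of depth two, and bounded-depth circuits need exponential size.

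## 1 Introduction

Tree metrics are widely used to make optimal transport (OT) fast. If $\mu$ and $\nu$ have equal mass on a rooted tree with edge lengths $\ell_e$, and $\Lambda_e$ is the subtree below $e$, then [8, 15]
$$
W_1(\mu,\nu)=\sum_e \ell_e\,|\mu(\Lambda_e)-\nu(\Lambda_e)|. \tag{1}
$$

Measures of different masses can be compared by partial transport [3, 9] or by entropy transport [16]. Le and Nguyen [13] studied a combination of the two on trees, *entropy partial transport* (EPT). They related its mass-constrained and Lagrangian versions, and obtained a closed form after changing the set of dual functions. For the exact problem, Sato et al. [20] gave a quasi-linear dynamic program. Heinemann et al. [11] found a closed form on ultrametric trees, extending [12], and remarked that the unbalanced problem lacks one on general trees. We know of no proof of such an impossibility statement.

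The situation is similar for other exponents. Le et al. [14, §1] record as unknown whether the $p$-Wasserstein distance on a tree has a closed form for $p>1$.

A related question concerns the dependence of the cost on the transported mass. Phatak et al. [18] compute this convex *profile* in time $\tilde O(n^2K)$, where $K$ is its number of affine pieces. On a line, Chapel and Tavenard [5] compute all partial 1-Wasserstein distances in time $O(n\log n)$. In general networks $K$ can be exponential [24, 6].

We settle these questions for trees. There are three contributions.

- We show that (1) is the only closed form in the entropy transport family with costs $d^p$. The lower bounds use no complexity assumption, and they persist under small additive errors.
- We determine the worst-case number of pieces of the EPT profile up to a polynomial factor. We also construct exact circuits of optimal depth for EPT.
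- We show that, for every $p\ne1$, OT on trees of depth two is at least as hard as general minimum cost flow.

## 2 Preliminaries

Let $\mathcal T=(V,E)$ be a tree with $n$ nodes, edge lengths $\ell_e>0$ and path metric $d$. Measures are vectors in $\mathbb R_+^V$, and $|\mu|$ is the total mass of $\mu$. The marginals of a plan $\gamma\in\mathbb R_+^{V\times V}$ are $\gamma_1,\gamma_2$. We write $\mathrm{Lip}$ for the set of 1-Lipschitz functions on $V$. Logarithms have base 2.

An *entropy function* is a convex, lower semicontinuous $F:[0,\infty)\to[0,\infty]$ that vanishes exactly at $1$. It is *balanced* if it is infinite everywhere else. Put $\mathcal F(\alpha|\mu)=\sum_x\mu(x)F(\alpha(x)/\mu(x))$. A term with $\mu(x)=0$ is read as $\alpha(x)\lim_{r\to\infty}F(r)/r$, with $0\cdot\infty=0$. For $p>0$, define
$$
\mathrm{OT}_{F,p}(\mu,\nu)=\inf_{\gamma\ge0}\Big[\mathcal F(\gamma_1|\mu)+\mathcal F(\gamma_2|\nu)+\langle d^p,\gamma\rangle\Big].
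$$
For balanced $F$ and equal masses, this is the usual cost $W_p^p$.

Given weights $w_1,w_2:V\to[0,\infty)$, the two versions of EPT [13] are
$$
\mathcal W_m=\min_{\gamma_1\le\mu,\ \gamma_2\le\nu,\ |\gamma|=m}\Big[\langle w_1,\mu-\gamma_1\rangle+\langle w_2,\nu-\gamma_2\rangle+\langle d,\gamma\rangle\Big],
\qquad
\mathrm{ET}_\lambda=\min_m\,[\mathcal W_m-\lambda m],
$$
where $0\le m\le\min\{|\mu|,|\nu|\}$. The parameter $b$ of [13] is absorbed into the lengths and $\lambda$.

We use three standard dual formulas (see [13, 16, 19]). Let $\varphi(s)=\inf_{r\ge0}[F(r)+rs]$. For strictly positive $\mu,\nu$,
$$
\mathrm{OT}_{F,1}(\mu,\nu)=\sup_{f\in\mathrm{Lip}}\sum_x\big[\mu(x)\varphi(f(x))+\nu(x)\varphi(-f(x))\big]. \tag{2}
$$
This follows from Kantorovich–Rubinstein and Fenchel duality, since $\varphi$ is finite near $0$. Linear programming duality gives, for all $\mu,\nu$,
$$
\mathrm{ET}_\lambda+\tfrac\lambda2(|\mu|+|\nu|)=\max_{f\in\mathrm{Lip}}\sum_x\varphi_x(f(x)), \tag{3}
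$$
where $\varphi_x(s)=\mu(x)\min\{s,w_1(x)+\frac\lambda2\}+\nu(x)\min\{-s,w_2(x)+\frac\lambda2\}$. If $w_1=w_2=0$ and $\lambda\ge0$, truncating $f$ turns the right side of (3) into
$$
\Psi(\lambda)=\max\{\langle\mu-\nu,f\rangle:\ f\in\mathrm{Lip},\ |f|\le\lambda/2\}. \tag{4}
$$

**Definition 2.1 (Circuits and closed forms).** A *circuit* is a directed acyclic graph of real inputs and gates, with one output gate. A gate computes one of the following:

- a real rational function of any number of earlier nodes, with value $0$ where its denominator vanishes;
- the sign of an earlier node;
- the $k$-th smallest of any number of earlier nodes.

The *size* $S\ge2$ bounds both the number of nodes and the degrees of the numerators and denominators in the gates. The *depth* $D\ge1$ is the length of a longest path. A circuit is *quadratic* if its rational gates are polynomials of degree at most two, except that the output may be the quotient of two nodes.

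A transport cost has a *closed form on trees* if, for every tree, it is computed from the masses $\mu(x),\nu(x)$ by a circuit of size $n^{O(1)}$ and depth $O(1)$. The circuit may depend arbitrarily on the tree and its lengths.

This definition covers (1), the regularized EPT of [13] and the ultrametric formulas of [11, 12]. It also covers the quantile formula for $W_p^p$ on a line ($p\ge1$), and ReLU networks of polynomial size and bounded depth.

## 3 Closed Forms for Entropy Transport with Tree Metrics

Our main result is the following classification.

**Theorem 3.1 (Classification of closed forms).** The cost $\mathrm{OT}_{F,p}$ has a closed form on trees if and only if $p=1$ and $F$ is balanced. More precisely, there is an absolute constant $c>0$ such that the following holds for all large $n$.

i) If $p=1$ and $F$ is balanced, then (1) is a closed form for equal masses.

ii) If $p=1$ and $F$ is not balanced, there are a tree with at most $n$ nodes, a line segment of pairs $(\mu,\nu)$, and $\varepsilon_0>0$ with the following property. Every circuit that approximates $\mathrm{OT}_{F,1}$ within $\varepsilon_0$ on this segment satisfies
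$$D^2\log S\ge c\log^2n.$$
If it is quadratic, it also satisfies $D^2+D\log S\ge c\log^2n$.

iii) If $p\neq1$ and $F$ is any entropy function, the conclusion of ii) holds for $\mathrm{OT}_{F,p}$ with $cn$ in place of $c\log^2n$. The tree can be taken to have depth two.

Part i) is classical. Parts ii) and iii) are proved in the Appendix (§A.3 and §A.8).

Thus bounded depth forces size $n^{\Omega(\log n)}$ in case ii), and size $2^{\Omega(n)}$ in case iii). Part iii) answers the question in [14] negatively, in the sense of Definition 2.1.

**Remark 3.2.** For the Kullback–Leibler entropy the cost is not piecewise rational, so it matters that Theorem 3.1 allows an error. The proof of ii) uses lengths, masses and $1/\varepsilon_0$ with only $O(\log^2n)$ bits whenever $F$ is $C^2$ near $1$ with $F''(1)>0$.

Both lower bounds come from restricting the cost to a segment on which it is close to a function with many affine pieces.

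**Lemma 3.3.** Divide an interval into $Q$ parts of length $2\zeta$. Let $U$ be continuous and affine on each part, with consecutive slopes increasing by at least $1$. Suppose that a circuit whose inputs are affine in $t$ has output $g(t)$, and that
$$|\beta_2\, g(t)+\beta_1t+\beta_0-U(t)|\le \zeta/10$$
throughout the interval, for some constants $\beta_i$. Then $\log Q=O(D^2\log S)$. If the circuit is quadratic, then $\log Q=O(D^2+D\log S)$.

See §A.1 for the proof.

### 3.1 The Mass Profile of Entropy Partial Transport

The profile $m\mapsto\mathcal W_m$ is convex and piecewise affine. Its slopes are exactly the kinks of $\lambda\mapsto\mathrm{ET}_\lambda$. By [13, Theorem 3.1], these are the multipliers at which optimal plans have more than one mass. Let $K(n)$ be the largest number of pieces of the profile, over all trees with at most $n$ nodes, all measures and all weights.

**Theorem 3.4 (Complexity of the profile).** Put $B(n)=2^{\frac12\log^2(n/\log n)}$. For all large $n$,
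$$
n^{-4}B(n)\le K(n)\le n^{O(1)}B(n).
$$
In particular, $K(n)=n^{\frac12\log n-\log\log n+O(1)}$. The lower bound holds with $w_1=w_2=0$, integer lengths and integer masses.

See §A.4 and §A.5 for the proof.

The lower bound uses two paths whose edges reverse their flows at interleaved thresholds. With $q$ edges in total, they turn a signal and its negative into a zigzag with $q$ branches. Composing zigzags multiplies the number of branches, while each composition doubles the part of the tree already built. The upper bound shows that this trade-off cannot be improved.

### 3.2 Exact Circuits of Optimal Depth

For a fixed multiplier, logarithmic depth removes the obstruction.

**Theorem 3.5 (Logarithmic depth).** For every tree, all weights and every $\lambda$, a quadratic circuit of size $n^{O(1)}$ and depth $O(\log n)$ computes $\mathrm{ET}_\lambda(\mu,\nu)$ exactly.

See §A.6 for the proof.

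Suppose that $w_1=w_2=w$ is constant and $w+\lambda/2>0$. Then the left side of (3) equals $\mathrm{OT}_{F,1}$, where $F(r)=(w+\frac\lambda2)(1-r)$ on $[0,1]$ and $F=\infty$ elsewhere. Theorems 3.1 and 3.5 therefore give the following.

**Corollary 3.6.** In the worst case over trees with $n$ nodes, the optimal depth of polynomial-size quadratic circuits for EPT is $\Theta(\log n)$.

### 3.3 Costs with Exponent Different from One

Consider a directed network without loops, with nodes $1,\dots,k$, a nonempty arc set $A$, finite capacities $u_a\ge0$ and integer costs $c_a$. Call $b\in\mathbb R^k$ *feasible* if it is the vector of net outflows of some flow $0\le g\le u$. Let $\mathrm{MCF}(b)$ be the least cost of such a flow, and put $C=1+\sum_a|c_a|$.

**Theorem 3.7 (Minimum cost flow versus tree transport).** Fix $p>0$ with $p\ne1$. In $O(k+|A|)$ arithmetic operations one can construct a tree of depth two with $1+k+4|A|$ nodes, and measures $\mu_b,\nu$ on it. The measure $\mu_b$ is affine in $b$, and the lengths depend on a parameter $\eta>0$ but not on $b$. There is a constant $\eta_p>0$ such that, for $\eta\le\eta_p/(k^3|A|C)$ and all feasible $b$:

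i) Every optimal plan for $W_p^p(\mu_b,\nu)$ contains a minimum cost flow as $|A|$ specified entries.

ii) There are $\beta_\eta>0$ and an affine function $L_\eta$ such that $\beta_\eta W_p^p(\mu_b,\nu)+L_\eta(b)\to\mathrm{MCF}(b)$ as $\eta\to0$, uniformly in $b$. For $p=2$, equality holds without taking a limit.

See §A.7 for the proof.

The lengths can be taken rational with $O_p(\log(k|A|C))$ bits. Thus any exact algorithm for 2-Wasserstein plans on trees also solves maximum flow and weighted bipartite matching on arbitrary graphs, with linear overhead.

## 4 Discussion and Related Work

Mulmuley [17] showed that many breakpoints imply lower bounds for parallel computation. Telgarsky [22] obtained depth separations by composing zigzags and counting oscillations. Lemma 3.3 is a version of their arguments. The new ingredients are the realization of such behavior by transport on trees, and the matching upper bounds.

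Exponential profiles in general networks are due to Zadeh [24]. For Theorem 3.1 iii) we use the simpler networks of Disser and Skutella [6]. Theorem 3.7 starts from the classical conversion of capacitated flows into transportation problems [23], and realizes the resulting costs by a power of a tree metric.

Bounds of the form $n^{\Theta(\log n)}$ are known for parametric shortest paths [4, 10], where the graph is general and its lengths vary. In Theorem 3.4 the graph is a tree and only the transported mass varies. Our upper bounds use heavy paths [21] and top trees [2].

The lower bounds concern worst-case trees and high accuracy. They do not exclude constant-factor approximations, formulas for special trees, or fast sequential algorithms such as [20]. Roots, exponentials and logarithms are not gates in our model. A formula that uses them is covered only when they can be replaced by small circuits that preserve the stated accuracy.

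## 5 Conclusion

Within the entropy transport family, the closed form of the tree-Wasserstein distance is lost under every relaxation of the marginals and every change of exponent. This shows that an approach such as [13] must change the problem in order to reach a closed form on all trees. Exact EPT needs logarithmic depth with quadratic gates and has a quasi-polynomial profile, while other exponents bring back general minimum cost flow. The best trade-off between depth and relative error remains open.

## References

[1] R. Ahuja, T. Magnanti, J. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] S. Alstrup, J. Holm, K. de Lichtenberg, M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 2005.

[3] L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 2010.

[4] P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

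[5] L. Chapel, R. Tavenard. One for all and all for one: Efficient computation of partial Wasserstein distances on the line. *ICLR*, 2025.

[6] Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015. arXiv:1311.5935.

[7] J. Edmonds, R. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM*, 1972.

[8] S. Evans, F. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. R. Stat. Soc. B*, 2012.

[9] A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.*, 2010.

[10] D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, UC Berkeley, 1980.

[11] F. Heinemann, M. Klatt, A. Munk. Kantorovich–Rubinstein distance and barycenter for finitely supported measures: Foundations and algorithms. arXiv:2112.03581.

[12] B. Kloeckner. A geometric study of Wasserstein spaces: ultrametrics. *Mathematika*, 2015.

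[13] T. Le, T. Nguyen. Entropy partial transport with tree metrics: Theory and practice. *AISTATS*, 2021.

[14] T. Le, T. Nguyen, D. Phung, V. A. Nguyen. Sobolev transport: A scalable metric for probability measures with graph metrics. *AISTATS*, 2022.

[15] T. Le, M. Yamada, K. Fukumizu, M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.

[16] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.

[17] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 1999.

[18] A. Phatak, S. Raghvendra, C. Tripathy, K. Zhang. Computing all optimal partial transports. *ICLR*, 2023.

[19] B. Piccoli, F. Rossi. On properties of the generalized Wasserstein distance. *Arch. Ration. Mech. Anal.*, 2016.

[20] R. Sato, M. Yamada, H. Kashima. Fast unbalanced optimal transport on a tree. *NeurIPS*, 2020.

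[21] D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

[22] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[23] H. Wagner. On a class of capacitated transportation problems. *Management Science*, 1959.

[24] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming*, 1973.

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 3.3

Put $\Delta=S^{2D}$ in general, and $\Delta=2^D$ for a quadratic circuit. Proceeding level by level, we split the parameter interval into open intervals on which every node is a rational function of $t$ without poles.

If the arguments of a rational gate have degree at most $\Delta'$, clearing denominators shows that its value has degree at most $S^2\Delta'$. In a quadratic circuit the nodes before the output are polynomials on each interval, and the degree at most doubles. So all degrees are at most $\Delta$.

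To process a level, cut each current interval at the isolated zeros of the earlier nodes, of their pairwise differences, and of the denominators of the new gates. This produces at most $3S^2\Delta$ subintervals, on each of which all signs and orders are fixed. In the end there are $I\le(3S^2\Delta)^D$ intervals.

Let $G(t)=\beta_2g(t)+\beta_1t+\beta_0$, and consider
$$G(t+\zeta)-2G(t)+G(t-\zeta)-\zeta/2 .$$
This function is negative at the $Q$ midpoints of the parts, and positive at the $Q-1$ kinks of $U$. Outside $O(I)$ points, it is rational of degree $O(\Delta)$ and without poles on each of $O(I)$ intervals. Counting sign changes gives $Q=O(I\Delta)$. Hence $\log Q=O(D\log(S\Delta))$, which proves both bounds. ∎

### A.2 Chains and Zigzags

Orient the edges of a tree. For a flow $x\in\mathbb R^E$, let $\operatorname{div}x$ be its net outflow. Let $\nabla f(e)$ be the value of $f$ at the tail of $e$ minus its value at the head. For $f\in\mathrm{Lip}$,
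$$
\langle\operatorname{div}x,f\rangle=\sum_ex_e\nabla f(e)\le\sum_e\ell_e|x_e|=:\|x\|. \tag{5}
$$
Equality holds exactly when $\nabla f(e)=\ell_e\operatorname{sign}x_e$ on every edge with $x_e\ne0$. We then call $x$ and $f\in\mathrm{Lip}$ *compatible*.

A *chain* with $k$ edges at scale $\delta$ is a directed path $e_1,\dots,e_k$ whose edges have length $\delta$ and *thresholds* $\theta(e_i)=(2i-k-1)\delta$. A *current* $y\in\mathbb R$ through the chain defines the flow $x_{e_i}=y-\theta(e_i)$. The *drop* of $f$ along the chain is $\sum_i\nabla f(e_i)$.

**Lemma A.1.** Let $\kappa\ge1$ and $r$ be integers with $|r|\le\kappa$. Let $k\in\{\kappa,\kappa+1\}$ and $|s|<1$.

i) (*Tight case.*) If $k\equiv r\pmod2$, the current $(r+s)\delta$ gives a nonzero flow on every edge. The compatible $\nabla f$ does not depend on $s$, and its drop is $r\delta$.

ii) (*Loose case.*) If $k\not\equiv r\pmod2$, one edge has threshold $r\delta$. The current $r\delta$ is compatible with a function that has $\nabla f=s\delta$ on this edge, and whose drop is $(r+s)\delta$.

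*Proof.* Set $\nabla f=\delta$ on edges with threshold below $r\delta$, and $\nabla f=-\delta$ on edges with threshold above it. In i), there are $(k+r)/2$ and $(k-r)/2$ such edges. In ii), parity gives $|r|\le k-1$, so $r\delta$ is a threshold. The two counts are then $(k-1+r)/2$ and $(k-1-r)/2$. ∎

Fix a large $n$, and put $L=\log(n/\log n)$ and $h=\lfloor L\rfloor-3$. For $1\le j\le h$, let $\kappa_j=2^{j-1}$ and $q_j=2\kappa_j+1$. For $0\le j\le h$, let $\delta_j=\prod_{i=j+1}^hq_i$, and put $Q=\delta_0$. Then
$$
6h2^h\le n,\qquad Q-1\ge2^{h(h+1)/2}\ge n^{-4}B(n),\qquad \sum_{j=1}^h2^{h-j}q_j<(h+1)2^h. \tag{6}
$$
Chains of *level $j$* have scale $\delta_j$ and either $\kappa_j$ or $\kappa_j+1$ edges. We call them *even* or *odd* according to their number of edges.

For $t_0=t\in[-1,1]$, define recursively
$$
q_jt_{j-1}=2r_j+s_j,\qquad t_j=(-1)^{r_j}s_j,\qquad r_j\in\mathbb Z,\ \ |r_j|\le\kappa_j,\ \ |s_j|\le1 .
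$$
The map $t_{j-1}\mapsto t_j$ is a zigzag with $q_j$ branches of equal length, each mapping onto $[-1,1]$. Hence, apart from endpoints, $[-1,1]$ splits into $Q$ open *cells* of length $2/Q$. On each cell the vector $(r_1,\dots,r_h)$ is constant and all $|s_j|<1$. Different cells have different vectors. Note that
$$
\delta_{j-1}t_{j-1}=(2r_j+s_j)\delta_j. \tag{7}
$$

### A.3 Proof of Theorem 3.1 ii)

**Step 1: The tree.** We define trees $H_j^+$ and $H_j^-$, each with an output node. The tree $H_0^\pm$ is a single *input node* of sign $\pm$, which is also its output.

For $j\ge1$, take disjoint copies of $H_{j-1}^+$ and $H_{j-1}^-$, with outputs $o_+$ and $o_-$. Add a new output $o$ and two new *ground nodes*. To form $H_j^+$, add four chains of level $j$:

- an even chain from $o_+$ to $o$, and an odd chain from $o_+$ to the first ground node;
- an odd chain from $o_-$ to $o$, and an even chain from $o_-$ to the second ground node.

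To form $H_j^-$, exchange "even" and "odd" in these four chains.

Let $H=H_h^+$, and let $Z$ consist of all its ground nodes and its output. Define
$$
\sigma_t=-\operatorname{div}\theta+Qt\sum_{\text{inputs }v}\pm\mathbf 1_v,\qquad
U(t)=\max\{\langle\sigma_t,f\rangle:\ f\in\mathrm{Lip},\ f|_Z=0\},
$$
where each input is taken with its own sign. The function $U$ is convex and continuous.

**Step 2: Optimal solutions.** Fix $t$ in a cell, and inject current $\pm Qt$ at each input. We claim that for every integer $P$ with $|P|<\delta_j$, there are chain currents on $H_j^\pm$ and a compatible integer-valued $f$ with these properties:

- $f=0$ on the ground nodes, $f(o)=P$, and $f$ depends on $t$ only through its cell;
- current is conserved away from the ground nodes and $o$, and the amount $\pm\delta_jt_j$ arrives at $o$.

This is clear for $j=0$. Let $j\ge1$, and omit the index on $r_j,s_j,\delta_j$. By (7), the current arriving at $o_+$ will be $(2r+s)\delta$. Of the two chains leaving $o_+$, one is tight for $r$ and one is loose. Give them the currents $(r+s)\delta$ and $r\delta$, respectively.

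Set $f(o_+)$ equal to $r\delta$ plus the value of $f$ at the far end of the tight chain. The two far ends have values $0$ and $P$. So the loose chain has drop $r\delta+P$ or $r\delta-P$, which Lemma A.1 ii) allows. Treat $o_-$ in the same way, with $(-r,-s)$ in place of $(r,s)$. Since $|f(o_\pm)|<(\kappa_j+1)\delta_j\le\delta_{j-1}$, the induction hypothesis applies to both subtrees.

In $H_j^+$, the current arriving at $o$ is $(r+s)\delta-r\delta$ if $r$ is even, and $r\delta-(r+s)\delta$ if $r$ is odd. In both cases it equals $\delta_jt_j$. In $H_j^-$ the two cases are exchanged, which gives $-\delta_jt_j$. This proves the claim.

Take $j=h$ and $P=0$. We obtain a compatible pair $(x_t,f_t)$ with $f_t|_Z=0$ and $\operatorname{div}x_t=\sigma_t$ outside $Z$. By (5), $U(t)=\langle\sigma_t,f_t\rangle=\|x_t\|$. Thus $U$ is affine with integer slope on each cell.

**Step 3: The slopes are distinct.** Suppose that the cells of $t$ and $t'$ have the same slope. The corresponding supporting lines of $U$ coincide, so $f_t$ is optimal at $t'$. By (5), $f_t$ is compatible with $x_{t'}$.

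Take a level-$j$ chain that leaves a node $o_+$ and is tight for $r_j(t')$. By Lemma A.1 i), the drop of $f_t$ along it is $r_j(t')\delta_j$. By Step 2, this drop differs from $r_j(t)\delta_j$ by less than $\delta_j$. Hence $r_j(t)=r_j(t')$ for all $j$, and the two cells coincide. So $U$ satisfies the hypothesis of Lemma 3.3 with $\zeta=1/Q$.

**Step 4: Properties of the entropy.** The function $\varphi$ is concave and upper semicontinuous, with $\varphi(0)=0$ and $\varphi(s)\le s$. For each $0<\alpha<1$, convexity gives $c'>0$ such that $F(r)\ge c'|r-1|$ whenever $|r-1|\ge\alpha$. Hence $\varphi(s)\ge s-\alpha|s|$ for $|s|\le c'$. Thus every entropy function satisfies
$$
\varphi(s)=s+o(s)\quad\text{as }s\to0. \tag{8}
$$
The function $\psi(s)=-\varphi(s)-\varphi(-s)$ is even, convex, lower semicontinuous and nonnegative. Since $F$ is not balanced, $F(r_0)<\infty$ for some $r_0\ne1$. Then $\varphi(s)\le F(r_0)+r_0s<s$ for some $s$, so $\psi\not\equiv0$. The zero set of $\psi$ is therefore an interval $[-\rho,\rho]$ with $0\le\rho<\infty$, and $\varphi(s)=s$ on this interval.

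**Step 5: Simulating the ground.** Multiply the lengths of $H$ by $\varepsilon>0$. If $\rho>0$, attach to each $z\in Z$ a leaf $z'$ at distance $\rho$. If $\rho=0$, put $z'=z$. By (6) and $|Z|<2^{h+1}$, this tree has at most $(2h+4)2^h\le n$ nodes. Fix $M>\max_t\|\sigma_t\|_1$ and $M'>0$, and define the strictly positive measures
$$
\mu_t=M\mathbf 1_H+\sigma_t+\sum_{z\in Z}(2M+M')\mathbf 1_{z'},\qquad
\nu=M\mathbf 1_H+\sum_{z\in Z}(M\mathbf 1_z+M'\mathbf 1_{z'}).
$$

In (2), take $\varepsilon$ times a maximizer for $U(t)$, extended by $f(z')=\rho$. By (8), uniformly in $t$ and $M'$,
$$
\mathrm{OT}_{F,1}(\mu_t,\nu)\ge2M\rho|Z|+\varepsilon U(t)-o(\varepsilon). \tag{9}
$$

Conversely, for any $f\in\mathrm{Lip}$, the objective in (2) is at most
$$
\langle\sigma_t,f\rangle+\sum_{z\in Z}\big[M(2f(z')-f(z))-M'\psi(f(z'))\big].
$$
Let $s=\max_Z|f|$. The function $\operatorname{sign}(f)(|f|-s)_+$ is 1-Lipschitz, vanishes on $Z$, and is within $s$ of $f$. Hence $\langle\sigma_t,f\rangle\le\varepsilon U(t)+M\sum_Z|f(z)|$.

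Next put $a=f(z')-\rho$, so that $a\le f(z)$. Considering the two signs of $f(z)$ gives $2f(z')-f(z)\le2\rho+2a_+-|f(z)|$. Therefore
$$
\mathrm{OT}_{F,1}(\mu_t,\nu)\le2M\rho|Z|+\varepsilon U(t)+|Z|\sup_{a\ge0}\big[2Ma-M'\psi(\rho+a)\big]. \tag{10}
$$
The supremum tends to $0$ as $M'\to\infty$, because $\psi(\rho+a)$ is convex, zero at $a=0$ and positive for $a>0$.

Choose first $\varepsilon$ and then $M'$ so that $(\mathrm{OT}_{F,1}-2M\rho|Z|)/\varepsilon$ is within $1/(20Q)$ of $U$. Put $\varepsilon_0=\varepsilon/(20Q)$. Since $\log Q=\Omega(\log^2n)$, Lemma 3.3 completes the proof. ∎

Under the hypothesis of Remark 3.2, we have $\rho=0$, $\varphi(s)=s-O(s^2)$ and $\psi(a)=\Omega(\min\{a,a^2\})$. By (9) and (10), the numbers $M$, $M'$ and $1/\varepsilon$ can then be chosen as integers of size $Q^{O(1)}$. This proves the remark.

### A.4 Proof of the Lower Bound in Theorem 3.4

We now place the chains in series. Let $G_0^\pm$ be a single input node of sign $\pm$, which is also its output. For $j\ge1$, take disjoint copies of $G_{j-1}^+$ and $G_{j-1}^-$, with outputs $o_+$ and $o_-$, and add a new output $o$. To form $G_j^+$, add an even level-$j$ chain from $o_+$ to $o$, and an odd one from $o$ to $o_-$. To form $G_j^-$, exchange the two parities.

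Fix $t$ in a cell. We claim that if an external current $\xi$ with $|\xi|<\delta_j$ is drawn from the output of $G_j^\pm$, there are chain currents and a compatible $f$ with these properties:

- $f(o)=\pm\delta_jt_j/2$, each input has value $\pm Qt/2$ according to its own sign, and $|f|\le Q$;
- current is conserved away from the inputs, and each input supplies a current of absolute value less than $Q$.

The case $j=0$ is clear. For $j\ge1$, again omit indices. By (7), we need $f(o_+)-f(o_-)=(2r+s)\delta$. Give the loose chain drop $(r+s)\delta$ and current $r\delta$. Give the tight chain drop $r\delta$, and current $r\delta+\xi$ or $r\delta-\xi$ as conservation at $o$ requires. Lemma A.1 allows both choices. The currents drawn from $o_\pm$ have absolute value less than $(\kappa_j+1)\delta_j\le\delta_{j-1}$, so the induction hypothesis applies.

Since $f(o_+)+f(o_-)=0$, the value $f(o)$ is half the drop of the second chain minus half the drop of the first. This is $(-1)^rs\delta/2$ in $G_j^+$, and its negative in $G_j^-$. On the new chains, $|f|\le(\kappa_j+\frac32)\delta_j\le Q$. The claim follows.

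Take $G_h^+$ with $\xi=0$. Attach to each input $v$ a leaf $v'$ at distance $2Q$. By (6), the resulting tree has at most $n$ nodes. Let $\mu$ and $\nu$ be the positive and negative parts of the integer vector
$$
\sigma=-\operatorname{div}\theta+Q\sum_{\text{inputs }v}\pm(2\cdot\mathbf 1_{v'}-\mathbf 1_v).
$$
Put $\lambda(t)=Q(4+t)$. If $v$ supplies the current $y_v$, set $f(v')=\pm\lambda(t)/2$ and send the flow $\pm Q+y_v$ from $v'$ to $v$. Since $|y_v|<Q$, this gives a compatible pair $(x_t,f_t)$, with $|f_t|\le\lambda(t)/2$.

The vector $\sigma-\operatorname{div}x_t$ is supported on the new leaves. There it equals $\pm Q-y_v$, which has the sign of $f_t(v')$. By (4) and (5),
$$
\Psi(\lambda)\le\|x_t\|+\tfrac\lambda2\|\sigma-\operatorname{div}x_t\|_1\qquad(\lambda\ge0), \tag{11}
$$
and at $\lambda=\lambda(t)$ the function $f_t$ attains this bound.

Suppose that $t,t'$ lie in cells, and that $\lambda(t),\lambda(t')$ lie in the interior of one affine piece of $\Psi$. Then (11) is also an equality at $\lambda(t')$, so $f_{t'}$ is compatible with $x_t$.

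A level-$j$ chain that is loose for $r_j(t')$ has an edge with threshold $r_j(t')\delta_j$ on which $|\nabla f_{t'}|<\delta_j$. So $x_t$ vanishes on this edge, and the current of the chain at parameter $t$ is $r_j(t')\delta_j$. By construction, that current differs from $r_j(t)\delta_j$ by less than $\delta_j$. Hence $t$ and $t'$ lie in the same cell.

It follows that $\Psi$, and with it $\mathrm{ET}_\lambda$, has at least $Q-1$ kinks. So the profile has at least $Q-1$ pieces, and (6) gives the bound. ∎

### A.5 Proof of the Upper Bound in Theorem 3.4

**Step 1: Normalization.** Choose $w_*>\max_x\max\{w_1(x),w_2(x)\}$. Move $\mu(x)$ to a new source leaf at distance $w_*-w_1(x)$ from $x$. Move $\nu(x)$ to a new sink leaf at distance $w_*-w_2(x)$ from $x$. With zero weights, the new profile differs from the old one by an affine function.

By inserting edges of length zero, make the tree a rooted full binary tree. It has $2n$ leaves and fewer than $4n$ nodes. Then perturb the lengths to be positive and linearly independent over $\mathbb Q$. The profile depends continuously on the lengths, so each kink persists under a small perturbation, and the number of pieces does not decrease.

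**Step 2: Augmenting paths.** Join a super-source to the source leaves and the sink leaves to a super-sink, using arcs of zero cost with the masses as capacities. Run the successive shortest path algorithm [1, 7]. Each augmenting path is a tree path from a source leaf to a sink leaf. An edge contributes $-\ell_e$ to its length if it is traversed against the present flow, and $+\ell_e$ otherwise. We regard these signs as part of the path. Each augmentation continues until a leaf is saturated or the flow on a negative edge reaches zero.

We use two standard facts. The lengths of the augmenting paths are the slopes of the profile. The residual distances from the super-source to any node, and from any node to the super-sink, never decrease.

A path through $v$ splits at $v$ into a *prefix* and a *suffix*, whose lengths are these two distances. By linear independence, a prefix or suffix at $v$ is determined by its length. This gives:

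(∗) Among the augmenting paths through $v$, those with a given prefix occur consecutively. The same holds for suffixes.

Consecutive augmenting paths differ, so their lengths strictly increase. The number $K$ of pieces is therefore the number of paths.

**Step 3: A recurrence.** For a non-root node $v$, let $e_v$ be the edge to its parent. The *lower part* of a path crossing $e_v$ is its signed portion consisting of $e_v$ and the edges below $v$. Let $N_v$ be the number of distinct lower parts. List the paths crossing $e_v$ in order, and let $R_v$ be the number of maximal runs with the same direction. For a leaf, $N_v,R_v\le1$.

Let $v$ have children $c$ and $c'$, where the subtree of $c$ has at least as many nodes as that of $c'$. Call $c$ *heavy* and $c'$ *light*. We claim that
$$
N_v\le N_c+N_{c'}+R_v,\qquad R_v\le R_c+2N_{c'}. \tag{12}
$$
A path crossing $e_v$ has a lower part at exactly one of the two children. Call this its *stem*. The stem is the prefix at $v$ of an upward path, or the suffix at $v$ of a downward path. By (∗), each stem occurs in a single run, and consecutively within that run.

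During a run, the flow on $e_v$ is monotone, so the sign of $e_v$ changes at most once. Thus at most one stem per run occurs with both signs. This proves the first inequality.

At most $N_{c'}$ runs contain a path through $e_{c'}$. Deleting these runs lowers the number of runs by at most $2N_{c'}$. What remains is a subsequence of the direction sequence of $e_c$, so it has at most $R_c$ runs. This proves the second inequality.

Finally, consider the paths whose highest node is a given internal node $v$, possibly the root. Their lengths increase, so each has a prefix or a suffix that has not appeared earlier among them. There are therefore at most $N_c+N_{c'}$ such paths, and $K\le\sum_vN_v$.

**Step 4: Solving the recurrence.** By (12), componentwise,
$$
(R_v,N_v)\le(R_c,\ R_c+N_c)+(2N_{c'},\ 3N_{c'}).
$$
Expand this as a sum over the leaves below $v$. Each leaf starts with $(1,1)$ and is moved upward by the two linear maps, both of which preserve $R\le N$. A sequence of $i$ heavy steps multiplies $N$ by at most $i+1$, and a light step multiplies it by $3$.

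Cut the path from $v$ to a leaf at its light edges. Suppose that the segments have $n_0,\dots,n_{k-1}$ nodes, from the top down. The leaf then contributes at most $3^k\prod_jn_j$ to $N_v$.

Let $s_j$ be the size of the subtree at the top of segment $j$, and put $s_k=0$. Then $s_j\ge n_j+2s_{j+1}$, so $\sum_j2^jn_j\le4n$. In particular $k=O(\log n)$. By the arithmetic–geometric mean inequality,
$$
\prod_jn_j\le(4n/k)^k\,2^{-k(k-1)/2}.
$$
With $L=\log(n/\log n)$, the logarithm of the contribution is thus at most
$$
kL-\frac{k^2}2+k\log\frac{\log n}{k}+O(k)\le\frac{L^2}2+O(\log n).
$$
Summing over the $O(n^2)$ pairs of a node and a leaf gives $K\le n^{O(1)}B(n)$. ∎

### A.6 Proof of Theorem 3.5

The case $n=1$ is immediate, so let $n\ge2$. A *cluster* is a subtree with at most two *boundary nodes*, that is, nodes incident to edges outside it. By [2], there is a binary hierarchy of clusters of height $O(\log n)$ whose leaves are the edges and whose root is $\mathcal T$. Each non-leaf cluster is the union of its two children, which share exactly one node.

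Assign each term $\varphi_x$ in (3) to one edge incident to $x$. For a cluster $C$, let $\Phi_C$ be the maximum of the sum of its terms over 1-Lipschitz functions on $C$, as a function of the boundary values. Its hypograph $P_C$ is a full-dimensional polyhedron of dimension at most three.

**Step 1: $P_C$ has $O(n^3)$ facets.** For a subtree $X$ rooted at $u$, let $\Phi_{X,u}(s)$ be the corresponding maximum when only $f(u)=s$ is prescribed. Terms not assigned to $C$ are set to zero. If $X_v$ is the subtree at a child $v$ of $u$, then
$$
\Phi_{X,u}(s)=\varphi_u(s)+\sum_{v}\ \max_{|s'-s|\le\ell_{uv}}\Phi_{X_v,v}(s').
$$
Each $\varphi_u$ has at most two kinks. Maximizing a concave piecewise affine function over a sliding window adds at most one slope, namely zero. So $\Phi_{X,u}$ has at most $3n$ pieces. This handles clusters with one boundary node.

Suppose that $C$ has boundary nodes $u$ and $v$. Deleting an edge $e$ of the path $[u,v]$ leaves subtrees $X_e\ni u$ and $Y_e\ni v$. For $|s-s'|\le d(u,v)$, we claim that
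$$
\Phi_C(s,s')=\min_{e\in[u,v]}\big[\Phi_{X_e,u}(s)+\Phi_{Y_e,v}(s')\big]. \tag{13}
$$
Each term on the right omits one constraint, so it is an upper bound. If $|s-s'|<d(u,v)$, some edge constraint on $[u,v]$ is inactive at a maximizer. By concavity, omitting it does not change the maximum, so (13) holds. The remaining case follows by continuity. Hence $P_C$ is defined by at most $9n^3+2$ inequalities.

**Step 2: A merge has constant depth.** Represent $P_C$ by the coefficients of $9n^3+2$ inequalities, padded with $0\le0$. The polyhedron of a cluster is a projection of a system in boundedly many variables. This system consists of the inequalities of its two children, and one inequality bounding its value by the sum of theirs. For a single edge, the system has bounded size and its coefficients are affine in $\mu,\nu$.

Eliminate the extra variables by Fourier–Motzkin elimination. Each elimination treats all pairs of inequalities in parallel, using only sign tests, products and sums. It has constant depth and polynomial size.

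Now prune the list. First discard inequalities with zero normal, and positive multiples of earlier inequalities. Then simultaneously discard each remaining inequality that is implied by at most four other remaining ones. By Helly's theorem in $\mathbb R^3$ and full dimensionality, exactly one inequality per facet survives.

Each test of a tuple is a first-order statement about boundedly many reals. By the Tarski–Seidenberg theorem, it is a fixed Boolean combination of polynomial sign conditions, so a quadratic circuit of constant size evaluates it. Maximum gates combine the tests over all tuples. Prefix sums of the survival indicators give the new position of each survivor. Equality tests, products and sums then move the survivors into a list of length $9n^3+2$.

Each level of the hierarchy therefore has constant depth and polynomial size. At the root a single inequality $\alpha z\le\beta$ remains, with $\alpha>0$. By (3), $\mathrm{ET}_\lambda=[\beta-\alpha\frac\lambda2(|\mu|+|\nu|)]/\alpha$, which needs one final division. ∎

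### A.7 Proof of Theorem 3.7

**Step 1: Construction.** Put $\tau=1/(2C)$ and $\chi=\operatorname{sign}(p-1)$. For an arc $a=(i,j)$, let
$$
z_a=\frac{i+j}2+\frac{\tau c_a}{2(i-j)},\qquad\text{so that}\qquad(j-z_a)^2-(i-z_a)^2=\tau c_a. \tag{14}
$$
For each network node $i$, attach to the root a leaf $x_i$ by an edge of length $1-\chi\eta i$. For each arc $a=(i,j)$, attach to the root a node by an edge of length $1$. Give this node three leaves $y_{a,i}$, $y_{a,j}$ and $s_a$, with edge lengths $1+\eta i$, $1+\eta j$ and $2-\chi\eta z_a$. Set
$$
\mu_b(x_i)=b_i+\sum_{a\text{ entering }i}u_a,\qquad \mu_b(s_a)=\nu(y_{a,i})=\nu(y_{a,j})=u_a .
$$
All other masses are zero.

For each arc $a=(i,j)$, call the four source–sink pairs in the next display *admissible*. Plans supported on admissible pairs correspond bijectively to flows $0\le g\le u$ with net outflow $b$, through
$$
\gamma(x_i,y_{a,i})=\gamma(s_a,y_{a,j})=g_a,\qquad\gamma(s_a,y_{a,i})=\gamma(x_j,y_{a,j})=u_a-g_a. \tag{15}
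$$
In particular, for feasible $b$ we have $\mu_b\ge0$ and $|\mu_b|=|\nu|$.

**Step 2: Reduced costs.** Give $x_i$ the position $i$, give $s_a$ the position $z_a$, and give $y_{a,j}$ the position $j$. A source at position $z$ and a sink at position $j$ are at distance $3+\eta(j-\chi z)$. The only exceptions are the pairs $(s_a,y_{a',j})$ with $a\ne a'$, whose distance is larger by $2$.

Put $\Gamma=\frac12p|p-1|3^{p-2}\eta^2$. Taylor's formula gives
$$
\big(3+\eta(j-\chi z)\big)^p=\pi_1(z)+\pi_2(j)+\Gamma\big[(j-z)^2+O_p(\eta k^3)\big],
$$
where $\pi_1,\pi_2$ are polynomials of degree at most two. For $p=2$ the error term is zero.

Subtract $\pi_1(z)+\pi_2(j)$ from every source–sink cost and divide by $\Gamma$. For each $a=(i,j)$, also subtract $(i-z_a)^2$ from all costs out of $s_a$. These operations preserve the optimal plans. They change the optimal value by a positive factor and an affine function of $b$. By (14), the reduced costs satisfy the following, with $\vartheta=O_p(\eta k^3)$, and $\vartheta=0$ for $p=2$:

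- for $a=(i,j)$, the pair $(s_a,y_{a,j})$ has cost within $\vartheta$ of $\tau c_a$;
- the other three admissible pairs have cost within $\vartheta$ of $0$;
- every inadmissible pair has cost at least $1-\vartheta$.

For the last item, $(i-j)^2\ge1$ handles the pairs $(x_i,y_{a,j})$ with $i\ne j$. The exceptional pairs have cost $\Omega_p(\eta^{-2})-O(k^2)$, which exceeds $1$ when $\eta_p$ is small. We also choose $\eta_p$ so that $\vartheta\le\tau/(5|A|)$.

**Step 3: Optimal plans are admissible.** Let $\gamma^0$ be an admissible plan, and let $\gamma$ be a plan that uses an inadmissible pair. Decompose $\gamma-\gamma^0$ into simple alternating cycles whose signs agree with those of $\gamma-\gamma^0$. Some cycle contains an inadmissible pair, and all such pairs occur in it with positive sign. Its reduced cost is at least
$$1-\vartheta-\tau\sum_a|c_a|-4|A|\vartheta>0 .$$
Subtracting a small multiple of this cycle from $\gamma$ lowers the cost. So $\gamma$ is not optimal.

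**Step 4: Conclusion.** By (15), an admissible plan has reduced cost $\tau\sum_ac'_ag_a$ plus a constant, where $|c'_a-c_a|\le4\vartheta/\tau<1/|A|$. An optimal plan therefore gives a flow that is optimal for $c'$.

A simple residual cycle of negative cost for $c$ has cost at most $-1$, so it would also be negative for $c'$. Hence no such cycle exists, and the flow is optimal for $c$. This proves i).

The optimal values for $c$ and $c'$ differ by at most $(4\vartheta/\tau)\sum_au_a$. This tends to $0$ with $\eta$, and vanishes for $p=2$. This proves ii). ∎

### A.8 Proof of Theorem 3.1 iii)

We use the unperturbed counting network of Disser and Skutella [6, §3.1 and Lemma 1]. For every $h\ge1$, it has $2h+2$ nodes, $4h+1$ arcs and half-integer costs. The minimum cost of sending $t\in[0,2^h]$ units from its source to its sink is affine with slope $j$ on each interval $[j,j+1]$.

Double the costs, and let $U(t)$ be the resulting minimum cost. It satisfies the hypothesis of Lemma 3.3 with $Q=2^h$ and $\zeta=1/2$. Theorem 3.7 gives a tree of depth two with $18h+7$ nodes, and measures $\mu_t,\nu$ that are affine in $t$. For small $\eta$, the function $\beta_\eta W_p^p(\mu_t,\nu)$ is within $1/60$ of $U$, up to an affine function of $t$.

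Now multiply all lengths by $\varepsilon$, keeping the notation $d$ and $W_p^p$ for the unscaled tree. Balanced plans give $\mathrm{OT}_{F,p}\le\varepsilon^pW_p^p$.

For the reverse bound, take optimal Kantorovich potentials with $f(x)+g(y)\le d(x,y)^p$ for all $x,y\in V$. They can be chosen bounded independently of $t$. Every plan $\gamma$ satisfies $\varepsilon^p\langle d^p,\gamma\rangle\ge\varepsilon^p\langle f,\gamma_1\rangle+\varepsilon^p\langle g,\gamma_2\rangle$. Add the entropy terms and minimize over each marginal separately. Nodes of zero mass contribute a nonnegative amount for small $\varepsilon$, since $\lim_{r\to\infty}F(r)/r>0$. By (8), uniformly in $t$,
$$
\mathrm{OT}_{F,p}(\mu_t,\nu)\ge\sum_x\big[\mu_t(x)\varphi(\varepsilon^pf(x))+\nu(x)\varphi(\varepsilon^pg(x))\big]=\varepsilon^pW_p^p(\mu_t,\nu)-o(\varepsilon^p).
$$

Choose $\varepsilon$ so that $\beta_\eta|\varepsilon^{-p}\mathrm{OT}_{F,p}-W_p^p|\le1/60$, and put $\varepsilon_0=\varepsilon^p/(60\beta_\eta)$. The three errors add up to at most $\zeta/10$. Lemma 3.3 with $h=\lfloor(n-7)/18\rfloor$ completes the proof. ∎
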